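# How Sharp Can Assumption-Free Bounds on the Fraction Harmed Be? A Second-Order Approach to Covariate Adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariate adjustment gives confidence bounds on the fraction harmed by a randomized treatment that are valid under every distribution. Existing results bring them within $n^{-1/2}$ of the sharp bound if the optimal adjustment is learned at rate $n^{-1/4}$. I ask whether this requirement comes from the method or from the guarantee. In a Gaussian model with a constant effect and a $\beta$-Hölder regression on $d$ uniform covariates, it comes from the guarantee: root-$n$ accuracy is compatible with universal validity if and only if $\beta\ge d/2$, although the sharp bound is root-$n$ estimable for every $\beta$. I then consider distributions with a nondegenerate optimal adjustment and densities of smoothness $\beta$ in the covariates and $\gamma\ge\max\{2,\beta\}$ in the outcome. There I locate the root-$n$ threshold and, when $d/\beta+4/\gamma\le4$, determine the optimal rate up to logarithms. A new finite-sample valid bound attains this rate, which is polynomially faster than that of any fitted adjustment whenever the latter is slower than root-$n$.

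## 1 Introduction

A researcher who reports that at least a fifth of a population was harmed by a program wants two things from that number. It should be valid whatever the distribution of the data, and it should use all the information in the covariates. Are these demands compatible? If not, how much must be given up?

I study these questions for
$$\theta=P(Y(1)-Y(0)\le0)$$
in a randomized experiment with covariates $X\in[0,1]^d$. The data identify a sharp lower bound $\theta_L^*$ (Fan and Park, 2010). Fava (2026) shows that it equals the Makarov bound for the adjusted outcomes $Y(j)-s^*(X)$, for a suitable function $s^*$. Every other function gives a smaller bound, so fitting $\hat s$ on a separate sample yields a lower confidence bound $L$ that covers $\theta$ under every distribution. I call any bound with this coverage property *assumption-free*, and I call $\theta_L^*-L$ its *shortfall*. Under smoothness, fitting $\hat s$ adds a term of order $\|\hat s-s^*\|_2^2$ to the shortfall. This explains the $n^{-1/4}$ condition in Fava's exactness theorem, but it leaves open whether another assumption-free procedure could do better.

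My first contribution is an inequality that recovers most of this loss without finding a better adjustment. It certifies that a better adjustment exists, using a few norms of histograms of the adjusted outcomes. These norms can be estimated even when the histograms are mostly noise. The result is a confidence bound that is valid in finite samples under randomization alone.

My main contribution is to show that this bound is rate-optimal. Suppose that the conditional CDF difference has a nondegenerate maximum, and that the densities have smoothness $\beta$ in the covariates and $\gamma\ge\max\{2,\beta\}$ in the outcome. Define
$$q=\frac d\beta,\qquad r=\frac1\gamma,\qquad \bar d=\frac d{\min\{\beta,1\}},$$
$$\epsilon=n^{-1/(2+q+r)},\qquad N=\epsilon^{-(q+2r-2)/(7+\bar d)},\qquad \rho_n=\frac{\epsilon^2}{N^2}.\tag{1}$$
Every fitted adjustment loses order $\epsilon^2$ in the worst case. When $q+4r\le4$, the best possible shortfall of an assumption-free bound is $\max\{n^{-1/2},\rho_n\}$, up to logarithms. The root-$n$ threshold is
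$$q+r\,\frac{\bar d-1}{\bar d+3}=2,$$
compared with $q+r=2$ for fitted adjustments.

A Gaussian regression with a constant treatment effect illustrates the result. With three covariates and a Lipschitz regression function, fitted adjustments lose $n^{-2/5}$ and the best assumption-free exponent is $11/25$. A researcher who trusts the model attains $n^{-1/2}$ with a difference in means.

The closest works are Fava (2026), Ji, Lei and Spector (2026) and Semenova (2025). For $\theta$, all three target the bound induced by a fitted adjustment, and they give sufficient conditions for sharpness. Lin et al. (2026) obtain estimation rates for covariate-assisted bounds with Lipschitz costs. To my knowledge, no earlier work gives the optimal assumption-free shortfall for $\theta$, or an assumption-free bound that improves on the order $\|\hat s-s^*\|_2^2$.

Several of the ingredients are classical. Donoho (1988) studies one-sided inference without assumptions. Cai and Low (2004) study intervals for linear functionals that cover on a large model and are short on a smaller one. Quadratic corrections go back to Bickel and Ritov (1988) and Robins et al. (2008), and Robins and van der Vaart (2006) build confidence sets from estimated norms. Jiao et al. (2017) show that an optimal value can be easier to estimate than to attain. Balakrishnan, Kennedy and Wasserman (2023) show, for several functionals, that first-order estimators are optimal when only the accuracy of a pilot is assumed. My setting differs from theirs because smoothness may be used for power, though not for coverage. My lower bound compares two mixtures, as in Robins et al. (2009).

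Section 2 presents the setup and the inequality. Section 3 gives finite-sample inference, Section 4 gives the optimal rates, and Section 5 concludes. Proofs omitted from the text are in the Appendix.

## 2 Setup and Identification via Second-Order Adjustment

In this section, I bound from below the gain from improving a given adjustment. Only the following is assumed.

**Assumption 1.** The data are $n$ i.i.d. copies of $(Y,D,X)$, with $Y=DY(1)+(1-D)Y(0)\in\mathbb R$ and $X\in[0,1]^d$. The treatment $D$ is independent of $(Y(1),Y(0),X)$, and $\pi=P(D=1)\in(0,1)$ is known.

Let $F_j(t|x)=P(Y(j)\le t\mid X=x)$ and
$$\theta_L^*=\mathbb E\Big[\sup_t\{F_1(t|X)-F_0(t|X)\}\Big].$$
Then $\theta\ge\theta_L^*$. When the conditional CDFs are continuous, $\theta_L^*$ is the infimum of $\theta$ over the joint distributions compatible with the data (Makarov, 1982; Fan and Park, 2010). Upper bounds follow by exchanging the arms, and other effect sizes by shifting $Y(0)$.

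Write $W=D/\pi-(1-D)/(1-\pi)$ and $\omega=1/\min\{\pi,1-\pi\}$. The bound induced by a function $s$ is $\sup_t\Delta(t,s)$, where
$$\Delta(t,s)=\mathbb E[W\,\mathbb I(Y-s(X)\le t)].$$

I allow nonlinear adjustments $U=T(Y,X)$, where $T$ is measurable, and continuous and nondecreasing in its first argument. Each set $\{y:T(y,x)\le u\}$ is a closed lower half-line, the empty set or $\mathbb R$. Hence
$$\mathbb E[W\,\mathbb I(U\le u(X))]\le\theta_L^*\quad\text{for every measurable }u(\cdot).\tag{2}$$
Let $\Delta_0=\mathbb E[W\,\mathbb I(U\le0)]$ be the first-order bound.

Fix $\epsilon>0$, a positive integer multiple $h$ of $\epsilon$, and an integer $J\ge0$. Let $\mathcal C_0,\dots,\mathcal C_J$ be successively finer partitions of $[0,1]^d$, where $\mathcal C_j$ consists of $k_j$ congruent cubes. Put $w_j=2^{-j}\epsilon$. On $(-h,h]\times[0,1]^d$, define the signed measure
$$\mu(B)=\mathbb E[W\,\mathbb I((U,X)\in B)]+\int_Bu\,du\,dx.$$
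For $x\in C\in\mathcal C_j$ and $u$ in a grid interval $I=(lw_j,(l+1)w_j]$, let
$$a_j(x)=\frac{k_j}{2h}\,\mu((-h,h]\times C),\qquad \psi_j(u,x)=\frac{k_j}{w_j}\,\mu(I\times C)-a_j(x).$$
If moving the threshold from $0$ to $u$ changed the bound by exactly $au-u^2/2$ per unit of covariate volume, then $a_j$ would equal $a$ and $\psi_j$ would vanish. Thus $a_j$ is a slope and $\psi_j$ measures lack of fit.

With $a_{-1}=0$ and $\|\cdot\|$ the Lebesgue $L^2$ norm, set
$$A=\|a_J\|,\qquad A_j=\|a_j-a_{j-1}\|,\qquad R_j^2=\int\!\!\int_{-h}^h\frac{\psi_j(u,x)^2}{\epsilon+|u|}\,du\,dx.$$

**Theorem 1 (Second-order bound).** *Let Assumption 1 hold. If $\sup_x|a_J(x)|\le h$, then*
$$\theta_L^*\ge\Delta_0+\frac{A^2-w_J^2}2-\sum_{j=0}^JR_j\sqrt{(A_j+3w_j)(A+\epsilon)}.$$

*Proof.* Let $u_j$ be $a_j$ rounded toward zero to a multiple of $w_j$, and let $u_{-1}=0$. Since $a_j$ is the average of $a_J$ over the cubes of $\mathcal C_j$,
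$$|u_j|\le h,\qquad\|u_j\|\le A,\qquad\|u_j-u_{j-1}\|\le A_j+3w_j.$$
The region between the graphs of $u_{j-1}$ and $u_j$ is a union of level-$j$ boxes $I\times C$. Therefore
$$\int\{\mathbb I(u\le u_j(x))-\mathbb I(u\le u_{j-1}(x))\}\,d\mu=\int a_j(u_j-u_{j-1})\,dx+E_j,$$
where $E_j=\int\int_{u_{j-1}(x)}^{u_j(x)}\psi_j\,du\,dx$. On the right, $a_j$ may be replaced by $a_J$, because $u_j-u_{j-1}$ is constant on the cubes of $\mathcal C_j$. Summing over $j$ and applying (2) to $u_J$ gives
$$\theta_L^*\ge\Delta_0+\int\Big(a_Ju_J-\frac{u_J^2}2\Big)dx+\sum_jE_j.$$
The integral equals $(A^2-\|a_J-u_J\|^2)/2\ge(A^2-w_J^2)/2$. Two applications of the Cauchy–Schwarz inequality give
$$E_j^2\le R_j^2\int|u_j-u_{j-1}|\Big(\epsilon+\frac{|u_j|+|u_{j-1}|}2\Big)dx\le R_j^2(A_j+3w_j)(A+\epsilon).\qquad\blacksquare$$

The improved threshold $u_J$ appears only in the proof. To use the theorem, one needs $2J+3$ norms and a crude bound on $|a_J|$.

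## 3 Finite-Sample Inference with Sample-Splitting

In this section, I replace each quantity in Theorem 1 by a confidence limit.

The functions $a_J$, $a_j-a_{j-1}$ and $\psi_j$ are linear in $\mu$. Hence each of $A,A_j,R_j$ has the form $\nu=\|\mathbb Ev+v_0\|$ in a finite-dimensional Hilbert space. Here $v_0$ is the image of the known measure $u\,du\,dx$. The vector $v$ is the image of a point mass $W$ at $(U,X)$, and is zero if $U\notin(-h,h]$. Let $b$ be the largest possible value of $\|v\|$. Given $m\ge2$ observations and $z\ge1$, define
$$\hat\nu^2=\Big[\frac1{m(m-1)}\sum_{i\ne i'}\langle v_i+v_0,v_{i'}+v_0\rangle\Big]_+,\qquad\hat\lambda^2=\frac1{m(m-1)}\sum_{i\ne i'}\langle v_i,v_{i'}\rangle^2,$$
$$\nu^\pm=\Big[\hat\nu\pm z\sqrt{2\hat\lambda/m+z^2b^2/m^2}\Big]_+.\tag{3}$$

**Definition 1 (Second-order confidence bound).**

(i) Split the data into an auxiliary sample and a main sample of size $m=\lfloor n/2\rfloor\ge2$. Choose $T$, $\epsilon$, $h$, $J$ and the partitions using only the auxiliary sample.

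(ii) In the main sample, compute the mean $\hat\Delta_0$ of $W\mathbb I(U\le0)$, and the limits (3) with $z^2=48(2J+3)/\alpha$.

(iii) For $C\in\mathcal C_J$, let $m_C$ count the observations with $X\in C$ and $U\in(-h,h]$. Let $\bar W_C$ be the sum of their weights $W$, divided by $m$. With $c_\alpha=\log(6/\alpha)$, set $H=1$ if
$$|\bar W_C|+\omega\,\frac{\sqrt{2m_Cc_\alpha}+5c_\alpha}{m-1}\le\frac{2h^2}{k_J}\quad\text{for all }C\in\mathcal C_J,\tag{4}$$
and $H=0$ otherwise.

(iv) Report
$$\hat L=\hat\Delta_0-\omega\sqrt{\frac{2\log(3/\alpha)}m}+H\bigg[\frac{(A^-)^2-w_J^2}2-\sum_{j=0}^JR_j^+\sqrt{(A_j^++3w_j)(A^++\epsilon)}\bigg]_+.$$

**Theorem 2 (Finite-sample validity).** *Under Assumption 1, for every $\alpha\in(0,1)$ and every choice in step (i),*
$$P(\hat L\le\theta)\ge P(\hat L\le\theta_L^*)\ge1-\alpha.$$

The theorem allows atoms in the outcome, any covariate distribution and an arbitrarily poor first stage. The last term of $\hat L$ is nonnegative, so it can only raise the first-order bound given by the first two terms.

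## 4 Large-Sample Optimality

In this section, I evaluate the shortfall on regular distributions. Theorem 3 gives the rate of $\hat L$, and Theorem 4 shows that no assumption-free bound improves on it by more than logarithms.

Let $\|\cdot\|_{C^\beta}$ be the Hölder norm. It bounds the derivatives up to order $l=\lceil\beta\rceil-1$ and the $(\beta-l)$-Hölder constants of those of order $l$.

**Assumption 2.** For constants $\beta>0$, $\gamma\ge\max\{2,\beta\}$ and $M\ge1$:

(i) *(bounded densities)* $(Y(j),X)$ has a Lebesgue density $p_j\le M$, for $j=0,1$.

(ii) *(smoothness)* $g=p_1-p_0$ satisfies $\sup_x\|g(\cdot,x)\|_{C^\gamma}\le M$ and $\sup_t\|g(t,\cdot)\|_{C^\beta}\le M$.

(iii) *(nondegenerate maximum)* With $G(t,x)=\int_{-\infty}^tg(y,x)\,dy$, there is $s^*(x)\in[-M,M]$ such that, for all $t$ and $x$,
$$G(s^*(x),x)-G(t,x)\ge M^{-1}\min\{(t-s^*(x))^2,1\}.$$

Let $\mathcal P=\mathcal P(\beta,\gamma,M)$ be the set of distributions satisfying Assumptions 1 and 2. The function $G$ is $F_1-F_0$ times the covariate density, so $\theta_L^*=\int G(s^*(x),x)\,dx$.

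**Example 1 (Gaussian regression with a constant effect).** Let $\mathcal G(\beta)$ consist of the distributions with $X$ uniform and
$$Y(0)=f(X)+\varepsilon,\qquad Y(1)=Y(0)-\tau,$$
where $\varepsilon\sim\mathcal N(0,1)$ is independent of $X$, $\|f\|_{C^\beta}\le2$ and $\tau\in[1,3]$. Then $s^*=f-\tau/2$ and $\theta_L^*=2\Phi(\tau/2)-1$. A difference in means estimates $\tau$, and hence $\theta_L^*$, at rate $n^{-1/2}$. For every $\gamma$, $\mathcal G(\beta)\subset\mathcal P(\beta,\gamma,M)$ when $M$ is large. In statements about $\mathcal G(\beta)$, I set $r=0$ in (1).

From now on, $M$ exceeds a constant depending only on $(\beta,\gamma,d)$, and $\epsilon,N,\rho_n$ are given by (1). Appendix A.2 specifies the first stage and the tuning parameters. They depend on $(\beta,\gamma)$, but by Theorem 2 a wrong choice does not affect coverage.

**Theorem 3 (Shortfall of the second-order bound).** *Suppose $q+4r\le4$. With the choices in Appendix A.2, there is a constant $C$ such that, uniformly over $\mathcal P$,*
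$$[\theta_L^*-\hat L]_+=O_P\big(n^{-1/2}+\rho_n\log^Cn\big).$$

The converse needs less than finite-sample validity. Let $\mathcal Q$ be the set of distributions satisfying Assumption 1 in which $X$ is uniform and each $F_j(\cdot|x)$ has a continuous second derivative bounded in absolute value by one. These distributions satisfy the smoothness condition in Theorem 5(i) of Fava (2026).

**Theorem 4 (The cost of validity).** *Let $L_n$ be any statistics with*
$$\liminf_n\inf_{Q\in\mathcal Q}Q(L_n\le\theta(Q))\ge1-\alpha.$$
*Let $\mathcal M$ be $\mathcal P$ or $\mathcal G(\beta)$. For every $\delta>0$ there is $c>0$ such that*
$$\liminf_n\sup_{P\in\mathcal M}P\big(\theta_L^*-L_n\ge c\max\{n^{-1/2},\rho_n\}\big)\ge1-\alpha-\delta.$$

The exponent has a simple explanation. The data locate the peak of $G$ only to within $\epsilon$. A dent of width $w=\epsilon/N$ at the peak lowers $\theta_L^*$ by $w^2$ and changes the density by $w^3$ in squared norm. An assumption-free bound with shortfall below $w^2$ must rule out such a dent. Since its location is unknown, this amounts to a chi-square test with $\epsilon^{-q}N^{\bar d+1}$ cells. Equating $nw^3$ with the square root of that number gives (1).

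**Corollary 1 (Root-$n$ thresholds).**

*(i) Over $\mathcal P$, an assumption-free bound with shortfall uniformly $O_P(n^{-1/2})$ exists if $q+r(\bar d-1)/(\bar d+3)<2$. None exists if this quantity exceeds $2$.*

*(ii) Over $\mathcal G(\beta)$, such a bound exists if and only if $\beta\ge d/2$.*

*(iii) Over $\mathcal G(\beta)$ with $d/4<\beta<d/2$, the supremum of the exponents $a$ for which some assumption-free bound has shortfall uniformly $O_P(n^{-a})$ is*
$$\frac{2\beta}{2\beta+d}\Big(1+\frac{d/\beta-2}{7+\bar d}\Big).$$

In $\mathcal G(\beta)$, the optimal $L^2$ rate for $s^*$ is $n^{-\beta/(2\beta+d)}$ (Stone, 1982). Part (ii) therefore says that root-$n$ shortfall is attainable exactly when $s^*$ can be learned at rate $n^{-1/4}$.

Part (i) shows that this equivalence fails when some of the difficulty comes from roughness in the outcome. For instance, take $d=1$, $\beta=3/5$ and $\gamma=2$. Every fitted adjustment loses order $n^{-12/25}$ in the worst case (Appendix A.1), while $\hat L$ has shortfall $O_P(n^{-1/2})$.

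## 5 Conclusion

Requiring validity under every distribution can slow inference on the fraction harmed by a power of $n$, even in a model where the sharp bound is easy to estimate. In the range covered by Theorem 3, fitted adjustments lose more than this requirement demands, and a quadratic correction with a penalty for lack of fit removes the excess up to logarithms.

The results concern rates. The constants in Definition 1 are conservative, and I have not evaluated the bound numerically. Exactly at the threshold in Corollary 1(i), the two theorems differ by a logarithmic factor. When $q+4r>4$, Theorem 4 still holds, but I do not have a matching upper bound.

## Appendix A

Throughout, $\lesssim$ and $\tilde O$ hide constants and powers of $\log n$, while $O$ and $\asymp$ hide only constants. All bounds are uniform over the class considered.

### A.1 Comparison with Fitted Adjustments and Point Estimation

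The procedures of Fava (2026), Ji et al. (2026) and Semenova (2025) target $\Delta(t,\hat s)$ for some $t$, or an average of such quantities over folds (Fava, 2026, Appendix A.1).

**Proposition A.1.**

*(i) Let $\mathcal M$ be $\mathcal P$ or $\mathcal G(\beta)$. There is $c>0$ such that, for large $n$ and every estimator $\hat s$,*
$$\sup_{P\in\mathcal M}\mathbb E\Big[\theta_L^*-\sup_t\Delta(t,\hat s)\Big]\ge c\epsilon^2.$$
*The same holds for the average loss of several estimators.*

*(ii) If $q+2r>2$ and $q+4r\le4$, some estimator of $\theta_L^*$ has error $O_P(n^{-1/2}+\rho_nN^{-2/5}\log^Cn)$ uniformly over $\mathcal P$.*

Thus, when $q+4r\le4$ and $\rho_n$ is slower than $n^{-1/2}$, there are three distinct exponents over $\mathcal P$. Point estimation is fastest, assumption-free inference is slower, and fitted adjustment is slowest.

### A.2 First Stage and Tuning Parameters

Let $K$ be a smooth function supported in $[0,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil\gamma\rceil$. Put $b_t=\epsilon^r$ and $b_x=\epsilon^{1/\beta}$. Let $\sigma_l(x)=1$ if $x_l<1/2$ and $\sigma_l(x)=-1$ otherwise, so that the kernel points into the cube. On the auxiliary sample, compute
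$$\hat g(t,x)=\frac1{(n-m)b_tb_x^d}\sum_iW_i\,K\Big(\frac{Y_i-t}{b_t}\Big)\prod_{l=1}^dK\Big(\sigma_l(x)\frac{X_{il}-x_l}{b_x}\Big).$$
Let $\hat s(x)$ be the smallest maximizer of $\int_0^t\hat g(y,x)\,dy$ over $|t|\le M+1$, and set
$$T(t,x)=\operatorname{sign}(t-\hat s(x))\,\Big|2\int_{\hat s(x)}^t|\hat g(y,x)|\,dy\Big|^{1/2}.$$
This map is always continuous and nondecreasing in $t$. As in the Morse lemma, it makes the fitted peak exactly quadratic.

If $q+2r>2$, take $J=\lceil\log_2N\rceil$ and $h=\epsilon\lceil\epsilon^{r-1}N^{-2}\rceil$. Otherwise take $J=0$ and $h=\epsilon$. Let $\mathcal C_j$ be the coarsest dyadic partition with side at most $b_x2^{-j/\min\{\beta,1\}}$. Then $k_j\asymp\epsilon^{-q}2^{j\bar d}$.

### A.3 Proofs of the Main Results

**Lemma A.1.** *In the setting of (3), let $\lambda^2=\mathbb E\langle v_1,v_2\rangle^2$. With probability at least $1-16/z^2$,*
$$|\hat\nu-\nu|\le z\sqrt{\lambda/m}\qquad\text{and}\qquad|\hat\lambda-\lambda|\le\frac\lambda2+\frac{z^2b^2}{2m}.$$
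*On this event, $\nu^-\le\nu\le\nu^+$.*

*Proof.* Let $\Sigma$ be the covariance of $v$, $\bar v=\mathbb Ev+v_0$ and $\sigma=\lambda/m$. Since $0\preceq\Sigma\preceq\mathbb E[v\otimes v]$, the Frobenius norm satisfies $\|\Sigma\|_F\le\|\mathbb E[v\otimes v]\|_F=\lambda$. The U-statistic $S$ in the definition of $\hat\nu^2$ has mean $\nu^2$ and variance
$$\frac4m\langle\bar v,\Sigma\bar v\rangle+\frac{2\|\Sigma\|_F^2}{m(m-1)}\le8\sigma\max\{\nu^2,\sigma\}.$$
By Chebyshev's inequality, $|S-\nu^2|\le z\sqrt\sigma\max\{\nu,\sqrt\sigma\}$ except with probability $8/z^2$. The first claim follows from
$$|\hat\nu-\nu|\le\min\{|S-\nu^2|/\nu,\ |S-\nu^2|^{1/2}\}.$$
Now apply that claim to $v\otimes v$. Its mean has norm $\lambda$, and $(\mathbb E\langle v_1,v_2\rangle^4)^{1/2}\le b^2\lambda$. Hence $|\hat\lambda-\lambda|\le zb\sqrt{\lambda/m}$ except with probability $8/z^2$. This implies the second claim, and thus $\lambda\le2\hat\lambda+z^2b^2/m$. ∎

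**Proof of Theorem 2.** Condition on the auxiliary sample. By Hoeffding's inequality, the first two terms of $\hat L$ sum to more than $\Delta_0$ with probability at most $\alpha/3$. By Lemma A.1, one of the $2J+3$ intervals (3) fails with probability at most $\alpha/3$.

For (4), I use Theorem 4 of Maurer and Pontil (2009). For $m$ i.i.d. variables in $[0,1]$ with unbiased sample variance $V_m$, with probability at least $1-\delta$ the expectation exceeds the sample mean by at most
$$\sqrt{2V_m\log(2/\delta)/m}+7\log(2/\delta)/(3(m-1)).$$
Suppose $|a_J|>h$ on some cube, and fix one such $C$. Then $|\mathbb E\bar W_C|>2h^2/k_J$. The summands of $\bar W_C$ lie in $[-\omega,\omega]$ and have sample variance at most $\omega^2m_C/(m-1)$. Applying the inequality in the direction of their mean, with $\delta=\alpha/3$, gives $P(H=1)\le\alpha/3$.

Outside these three events, either the last term of $\hat L$ is zero and (2) applies, or Theorem 1 applies. In both cases $\hat L\le\theta_L^*$. ∎

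**Lemma A.2.** *Uniformly over $\mathcal P$, with probability tending to one, the first stage is such that the following hold for some function $a^*$.*

*(a) $|a^*|\lesssim\epsilon$. On a dyadic cube of side $\ell b_x$ with $\ell\le1$, the oscillation of $a^*$ is $\lesssim\epsilon\ell^{\min\{\beta,1\}}$.*

*(b) On $|u|\le\epsilon^r$, the pair $(U,X)$ has a bounded density, and the measure $\mathbb E[W\mathbb I((U,X)\in\cdot)]$ has density $a^*(x)-u+\tilde O(|u|\epsilon^{1-r})$.*

*(c) $|\theta_L^*-\Delta_0-\|a^*\|^2/2|\lesssim\epsilon^{3-r}$.*

*Proof.*

**Step 1: Kernel bounds.** Let $e=g-\hat g$. Let $x,x'$ lie in a cube as in (a), and put $\iota=\ell^{\min\{\beta,1\}}\ge\ell$. For large $n$, the signs $\sigma_l$ are constant on this cube. I claim that, for $|t|\le M+1$,
$$|e|\lesssim\epsilon,\qquad|\partial_te|\lesssim\epsilon/b_t,\qquad|\partial_t^2\hat g|\lesssim1,\tag{5}$$
$$|e(t,x)-e(t,x')|\lesssim\epsilon\iota,\qquad|\partial_t^l\hat g(t,x)-\partial_t^l\hat g(t,x')|\lesssim b_t^{1-l}\iota\quad(l=0,1).\tag{6}$$

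Since $nb_tb_x^d=\epsilon^{-2}$, Bernstein's inequality on a grid of polynomially small mesh gives, with probability tending to one,
$$|\partial_t^l\partial_x^\nu(\hat g-\mathbb E\hat g)|\lesssim\epsilon\,b_t^{-l}b_x^{-|\nu|}\qquad(l\le2,\ |\nu|\le1).$$
Because $\epsilon\le b_t^2$, this handles the stochastic parts of (5) and (6).

Write $\mathbb E\hat g=S_tS_xg$, where $S_t$ and $S_x$ are the commuting smoothing operators. Taylor's theorem gives $S_tg-g=O(\epsilon)$, $S_xg-g=O(\epsilon)$ and $\partial_t(S_tg-g)=O(\epsilon/b_t)$. The increment of $S_xg-g$ between $x$ and $x'$ is $O(\epsilon\iota)$. For $\beta\le1$ this follows from the Hölder condition, and for $\beta>1$ from $\nabla_x(S_xg-g)=O(b_x^{\beta-1})$. The bounds on $e$ now follow from
$$S_tS_xg-g=S_t(S_xg-g)+(S_tg-g)=S_x(S_tg-g)+(S_xg-g),$$
by differentiating the kernel in the first term of each decomposition.

Next, $\partial_t^2\mathbb E\hat g$ is bounded because $\gamma\ge2$. Finally, $\gamma\ge\max\{\beta,1\}$ gives
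$$|g(t,x)-g(t,x')|=O(b_x^{\min\{\beta,1\}}\iota)=O(b_t\iota).$$
Smoothing preserves this bound, and differentiating the kernel costs a factor $1/b_t$. This proves the claim.

**Step 2: The fitted peak.** Assumption 2(iii) gives $g(s^*(x),x)=0$ and $\partial_tg(s^*(x),x)\le-2/M$. By (5), $\partial_t\hat g(\cdot,x)\le-1/M$ on a neighborhood of $s^*(x)$ of fixed radius.

Both $\hat g(\cdot,x)$ and $\hat g(\cdot,x')$ are uniformly within $o(1)$ of $g(\cdot,x)$. By Assumption 2(iii), both $\hat s(x)$ and $\hat s(x')$ therefore lie in that neighborhood. They are interior maximizers, so they are zeros of $\hat g(\cdot,x)$ and $\hat g(\cdot,x')$, respectively. The mean value theorem gives
$$|\hat s-s^*|\lesssim\epsilon,\qquad|\hat s(x)-\hat s(x')|\lesssim b_t\iota.$$
The curvature $\kappa(x)=-\partial_t\hat g(\hat s(x),x)$ lies in $[1/M,2M]$, and (5) and (6) give $|\kappa(x)-\kappa(x')|\lesssim\iota$. Define
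$$a^*(x)=e(\hat s(x),x)/\sqrt{\kappa(x)}.$$
Then $|a^*|\lesssim\epsilon$ and $|a^*(x)-a^*(x')|\lesssim\epsilon\iota+(\epsilon/b_t)b_t\iota+\epsilon\iota$. This proves (a).

**Step 3: Change of variables.** For $|t-\hat s|=O(\epsilon^r)$, (5) gives $\hat g=-\kappa(t-\hat s)\{1+\tilde O(|t-\hat s|)\}$. Hence
$$T\,\partial_tT=-\hat g,\qquad\partial_tT=\sqrt\kappa\,\{1+\tilde O(|t-\hat s|)\}.$$
So $(U,X)$ has a bounded density on $|u|\le\epsilon^r$. At $u=T(t,x)$, the signed density is
$$\frac g{\partial_tT}=-u+\frac e{\partial_tT}=-u+a^*(x)+\tilde O(|u|\epsilon/b_t).$$
This proves (b). Integrating in $u$ gives
$$G(t,x)-G(\hat s(x),x)=a^*(x)u-u^2/2+\tilde O(u^2\epsilon^{1-r}).$$
Both $T(s^*(x),x)$ and $a^*(x)$ are $\tilde O(\epsilon)$. The maximum over $t$ is therefore $a^*(x)^2/2+\tilde O(\epsilon^{3-r})$. Since $\Delta_0=\int G(\hat s(x),x)\,dx$, integrating over $x$ proves (c). ∎

**Proof of Theorem 3.** Condition on a first stage satisfying Lemma A.2. The first two terms of $\hat L$ equal $\Delta_0+O_P(n^{-1/2})$, and $\theta_L^*-\Delta_0\lesssim\epsilon^2$. If $q+2r\le2$, then $\epsilon^2$ is polynomially smaller than $n^{-1/2}$, and the result follows.

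Suppose $q+2r>2$, so that $N$ is a positive power of $n$. The condition $q+4r\le4$ gives $N^{7+\bar d}\le\epsilon^{-2(1-r)}$, and in particular $N^4\le\epsilon^{r-1}$. Thus $h\asymp\epsilon^rN^{-2}$ and
$$h\ge\epsilon N^2,\qquad\frac{k_J}{n^2}\asymp\frac{\epsilon^6}{N^7},\qquad\frac{k_J}{nh^3}\asymp\epsilon^{2-2r}N^{\bar d+6}\le\frac1N.\tag{7}$$

**Step 1: Population quantities.** Let $\Pi_j$ average over the cubes of $\mathcal C_j$. By Lemma A.2(b), $\mu$ has density $a^*(x)+\tilde O(\epsilon N^{-2})$. Hence $a_j=\Pi_ja^*+\tilde O(\epsilon N^{-2})$ and $|\psi_j|\lesssim\epsilon N^{-2}$. Part (a) gives $|a^*-\Pi_ja^*|\lesssim w_j$. It follows that
$$\sup|a_J|\lesssim\epsilon,\qquad A_j\lesssim w_j,\qquad R_j\lesssim\epsilon N^{-2}.$$
Since $\|a^*\|^2-\|\Pi_Ja^*\|^2=\|a^*-\Pi_Ja^*\|^2\lesssim w_J^2$, part (c) gives
$$|\theta_L^*-\Delta_0-A^2/2|\lesssim\epsilon^2N^{-2}.\tag{8}$$

**Step 2: The check (4).** We have $|\mathbb E\bar W_C|\lesssim\epsilon h/k_J$ and $\mathbb Em_C=O(nh/k_J)$. By Bernstein's inequality and a union bound, with probability tending to one, the ratio of the left side of (4) to its right side is
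$$\lesssim\frac\epsilon h+\sqrt{\frac{k_J}{nh^3}}+\frac{k_J}{nh^2}$$
for all $C$. By (7) this tends to zero polynomially, so $P(H=1)\to1$.

**Step 3: The estimated norms.** Apply the two inequalities of Lemma A.1 with $\log n$ in place of $z$. Since $J=O(\log n)$, with probability tending to one every limit in Definition 1 satisfies
$$|\nu^\pm-\nu|\lesssim\sqrt{\lambda/n}+b/n.$$

For $A$, we have $\|v\|^2=O(k_J/h^2)$. Two observations have a nonzero inner product only if they fall in the same set $(-h,h]\times C$, which has probability $O(h^2/k_J)$. Hence $\lambda,b=O(\sqrt{k_J}/h)$. The vectors for $A_j$ are orthogonal projections of $v$ and obey the same bounds. By (7), $\sqrt{k_J}/(nh)=O(\epsilon^2N^{-11/2})$, so
$$|A^\pm-A|+|A_j^+-A_j|\lesssim\epsilon N^{-2}.$$

For $R_j$, write $v=v'-v''$ according to the two terms of $\psi_j$. Because $v\otimes v\preceq2v'\otimes v'+2v''\otimes v''$, it suffices to bound $\lambda$ and $b$ for each term. The preceding calculation gives $\lambda,b\lesssim\sqrt{k_j}/h$ for $v''$.

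For $v'$, put $u_I=\inf_{u\in I}|u|$. A box $I\times C$ has probability $O(w_j/k_j)$, and on it $\|v'\|^2=O(k_j/\{w_j(\epsilon+u_I)\})$. Different boxes give orthogonal vectors, so
$$\lambda^2=O\Big(k_j\sum_I(\epsilon+u_I)^{-2}\Big)=O\Big(\frac{k_j}{w_j\epsilon}\Big).$$
Thus $\lambda,b\lesssim\sqrt{k_j/(w_j\epsilon)}$ for $v$. Since $\bar d\ge1$, we have $k_jw_j=O(k_Jw_J)$, and (7) gives $k_Jw_J\epsilon/n^2\asymp\rho_n^4$. Therefore
$$R_j^+\lesssim\epsilon N^{-2}+\rho_n/\sqrt{w_j\epsilon}.$$

In $\hat L$, the factor multiplying $R_j^+$ is $\lesssim\sqrt{w_j\epsilon}\le\epsilon$. The whole penalty is therefore $\lesssim\rho_n$. Also $|(A^-)^2-A^2|+w_J^2\lesssim\rho_n$. Combining these bounds with (8) completes the proof. ∎

**Proof of Theorem 4.** The class $\mathcal Q$ places no restriction on the coupling of the potential outcomes. By sharpness,
$$\liminf_n\inf_{Q\in\mathcal Q}Q(L_n\le\theta_L^*(Q))\ge1-\alpha.\tag{9}$$
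For the rate $n^{-1/2}$, compare Example 1 with $f=1$ at $\tau=2$ and at $\tau=2-c'n^{-1/2}$. For small $c'$, the samples are within $\delta$ in total variation, while $\theta_L^*$ differs by order $n^{-1/2}$. Applying (9) to the second distribution gives the claim.

It remains to treat $\rho_n>n^{-1/2}$. In that case $q+2r>2$, so $N$ is a positive power of $n$.

**Step 1: A family indexed by the location of the peak.** Let $\varphi$ be the standard normal density. Put $p_1^0(t)=\varphi(t+1)$, $p_0^0(t)=\varphi(t-1)$ and $g^0=p_1^0-p_0^0$. The function $g^0$ has the sign of $-t$, and its derivative is negative on $[-1,1]$. For $s=O(\epsilon)$, define outcome densities as follows.

- For $\mathcal G(\beta)$, let $p_j^s(t)=p_j^0(t-s)$.
- For $\mathcal P$, let $p_0^s=p_0^0$ and $p_1^s(t)=p_1^0(t)-g^0(s)\phi(t/\epsilon^r)$. Here $\phi$ is smooth and even, is supported in $[-1,1]$, equals one on $[-\frac12,\frac12]$, and has integral zero.

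Let $G^s(t)=\int_{-\infty}^t(p_1^s-p_0^s)$. For some $c_0>0$ and large $n$,
$$G^s(s)-G^s(t)\ge c_0\min\{(t-s)^2,1\},\qquad G^s(s)=G^0(0)+O(\epsilon^2).\tag{10}$$
For the first family this is immediate. For the second, $p_1^s-p_0^s=g^0(t)-g^0(s)$ on $|t|\le\epsilon^r/2$. Elsewhere the perturbation is negligible relative to $g^0(t)$. Also $G^s(0)=G^0(0)$, because $\phi$ is even with integral zero.

With $\pi_1=\pi$ and $\pi_0=1-\pi$, let $\Gamma_0(s,\tilde s)=\sum_j\pi_j\int p_j^sp_j^{\tilde s}/p_j^0-1$. This equals $e^{s\tilde s}-1$ in the first family. In the second, it equals $g^0(s)g^0(\tilde s)$ times a constant of order $\epsilon^r$. In both,
$$\partial_s^l\Gamma_0=O(\epsilon^{2+r-l})\quad\text{for every }l\ge0.\tag{11}$$
In both families, $p_1^s/p_1^0$ also has bounded $t$-derivatives of every order for $t=O(\epsilon)$.

**Step 2: Two priors.** Let $N_1=C_1N$ and $w=\epsilon/N_1$, where $C_1$ is a large constant. Fix an integer $\mathsf k>d$ such that $nN^{-\mathsf k}\to0$.

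Choose an odd $\eta\in C_c^\infty(\mathbb R)$ with $\eta(1)>0$ whose moments of order below $\mathsf k$ vanish. The $2\mathsf k$-th derivative of a suitable odd function will do. After multiplying $\eta$ by a small constant, $|\eta''|\le1/2$ and
$$c_0(v-1)^2+\eta(v)\ge c_1>0\quad\text{for all }v.\tag{12}$$

Divide $[0,1]^d$ into $k\asymp\epsilon^{-q}$ congruent cubes, with local coordinates $y\in[0,1]^d$ in each. Fix smooth functions $\chi$ and $\zeta\not\equiv0$ with values in $[0,1]$. The function $\chi$ is compactly supported in $(0,1)^d$ and equals one on $[\frac14,\frac34]^d$, and $\zeta$ is supported in $[\frac14,\frac34]^d$.

Divide $[\frac14,\frac34]^d$ into $\ell^d$ congruent subcubes, where $\ell=\lfloor N_1^{1/\beta}\rfloor$ if $\beta<1$ and $\ell=1$ otherwise. Let $\chi_i,\zeta_i$ be the copies of $\chi,\zeta$ rescaled to subcube $i$.

Each of the $k$ cubes is independently *active* with probability $1/2$. On an inactive cube, set $s=0$ and $\Psi=0$. On an active cube, draw independently:

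- $Z_0$, with a smooth density compactly supported in $(0,1)$;
- $Z$, uniform on $[0,1]^d$ if $\beta\ge1$ and zero otherwise;
- uniform signs $\xi_i$.

Then set $z(y)=\epsilon(Z_0+Z\cdot y)$ and
$$s(y)=\chi(y)z(y)+w\sum_i\xi_i\chi_i(y),\qquad\Psi(t,y)=-w^2\sum_i\xi_i\zeta_i(y)\,\eta\Big(\frac{t-z(y)}w\Big).$$
Under $P$, let $X$ be uniform and let $Y(j)$ have conditional density $p_j^{s(x)}$. Obtain $Q$ by adding $\partial_t\Psi$ to the conditional density of $Y(1)$.

If the side of the cubes is a large enough multiple of $\epsilon^{1/\beta}$, then $\|s\|_{C^\beta}\le1$. This uses $w\ell^\beta\le\epsilon$, and the multiple does not depend on $C_1$. The perturbation in the second family has bounded $C^\gamma$ norm in $t$, since $\epsilon(\epsilon^r)^{-\gamma}=1$. Hence $P\in\mathcal M$, with the constant-effect coupling in the Gaussian case.

The function $\partial_t\Psi$ is $O(w)$, is supported where $t=O(\epsilon)$, and integrates to zero. Also $|\partial_t^2\Psi|\le1/2$ and $|\varphi'|<1/4$. Hence $Q\in\mathcal Q$ for large $n$.

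**Step 3: Separation.** On the support of $\zeta_i$, we have $s=z+\xi_iw$. With $v=\xi_i(t-z)/w$, it follows that $(t-s)^2=w^2(v-1)^2$ and $\Psi=-w^2\zeta_i\eta(v)$. By (10) and (12),
$$\sup_t\{G^s(t)+\Psi(t,y)\}\le G^s(s)-c_1w^2\sum_i\zeta_i(y).$$
The integral of $\sum_i\zeta_i$ is a positive constant. Thus, for some $c_2>0$, with prior probability tending to one,
$$\theta_L^*(Q)\le\theta_L^*(P)-4c_2w^2.$$
By (10), $\theta_L^*(P)$ is an average of $k$ independent terms with range $O(\epsilon^2)$. Its standard deviation is $O(\epsilon^2/\sqrt k)=o(w^2)$, since $N^4\le\epsilon^{-q/2}$. Let $\bar\theta$ be its prior mean. With prior probability tending to one,
$$\theta_L^*(P)\ge\bar\theta-c_2w^2,\qquad\theta_L^*(Q)\le\bar\theta-3c_2w^2.\tag{13}$$

**Step 4: The mixtures are close.** Draw a Poisson$(2n)$ number of observations. Under either mixture, the data in different cubes are then independent.

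Fix a cube, and take as reference the Poisson process with intensity $2n\pi_jp_j^0(t)\,dt\,dx$. Let $\langle\cdot,\cdot\rangle$ be the $L^2$ inner product for this intensity, and $\mathbb E_0$ the reference expectation. The relative intensities under $P$ and $Q$ are $1+f_1$ and $1+f_1+f_2$, where
$$f_1=p_j^s/p_j^0-1,\qquad f_2=\mathbb I(j=1)\,\partial_t\Psi/p_1^0.$$
For $f$ with integral zero, the likelihood ratio is the product $\prod(1+f)$ over the observed points, and
$$\mathbb E_0\Big[\prod(1+f)\prod(1+\tilde f)\Big]=e^{\langle f,\tilde f\rangle}.$$

Let $\Lambda_P,\Lambda_Q$ be the likelihood ratios averaged over the prior of an active cube. The two mixtures have densities $(1+\Lambda_P)/2\ge1/2$ and $(1+\Lambda_Q)/2$. Their chi-square divergence is therefore at most
$$\mathbb E_0(\Lambda_Q-\Lambda_P)^2=\mathbb E\big[e^\Gamma(e^{V+\tilde V+B}-e^V-e^{\tilde V}+1)\big].\tag{14}$$
Here tildes denote an independent draw from the prior, and
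$$\Gamma=\langle f_1,\tilde f_1\rangle,\quad V=\langle f_2,\tilde f_1\rangle,\quad\tilde V=\langle f_1,\tilde f_2\rangle,\quad B=\langle f_2,\tilde f_2\rangle.$$

We have $\Gamma=(2n/k)\int\Gamma_0(s,\tilde s)\,dy$ and $n\epsilon^{2+r}\asymp k$. By (11), $\Gamma$ and each of its derivatives in $Z_0$ are bounded. A Taylor expansion of $p_1^{\tilde s}/p_1^0$ and the vanishing moments of $\eta'$ give $V,\tilde V=O(nw^{\mathsf k}/k)$. A change of variables gives
$$B=\frac{2n\pi w^3}k\sum_i\xi_i\tilde\xi_iI_i,\qquad I_i=\int\zeta_i^2\,\mathcal R\Big(\frac{z-\tilde z}w,\tilde z\Big)dy,$$
where
$$\mathcal R(v,\tilde z)=\int\frac{\eta'(u-v)\eta'(u)}{p_1^0(\tilde z+wu)}\,du.$$
The function $\mathcal R$ and its derivatives are bounded. As a function of $v$, it has bounded support and vanishing moments of order below $\mathsf k$. In particular, $B=O(nw^3/k)=O(\epsilon^{1-r})$. Thus (14) is at most
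$$|\mathbb E[e^\Gamma B]|+O(\mathbb EB^2+nw^{\mathsf k}/k).\tag{15}$$

I use the following fact twice. Suppose $F(v,y)$ on $\mathbb R^2$ has bounded support in $v$, vanishing $v$-moments of order below $\mathsf k$ for each $y$, and bounded $y$-derivatives up to order $\mathsf k$. Then, uniformly in $c$ and $\Lambda\ge1$,
$$\int F(\Lambda y+c,y)\,dy=\frac1\Lambda\int F\Big(v,\frac{v-c}\Lambda\Big)dv=O(\Lambda^{-\mathsf k}).\tag{16}$$
To see this, expand the second argument around $-c/\Lambda$. Every polynomial term integrates to zero.

For the first term in (15), integrate over $Z_0$ with $y$ and all other variables fixed. The integrand is $\mathcal R(N_1Z_0+c,\tilde z)e^\Gamma$ times the density of $Z_0$. By (16),
$$\mathbb E[e^\Gamma B]=O(nN_1^{-\mathsf k}/k).$$

For the second term, independence of the signs gives $\mathbb EB^2=O(n^2w^6k^{-2}\sum_i\mathbb EI_i^2)$. There are two cases.

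- If $\beta<1$, then $I_i=O(\ell^{-d})$, and $I_i=0$ unless $|Z_0-\tilde Z_0|=O(1/N_1)$. Hence $\sum_i\mathbb EI_i^2=O(\ell^{-d}/N_1)$.
- If $\beta\ge1$, put $\Lambda=N_1|Z-\tilde Z|$. Applying (16) along lines parallel to $Z-\tilde Z$ gives $I_1=O((1+\Lambda)^{-\mathsf k})$. Moreover, $I_1=0$ unless $|Z_0-\tilde Z_0|=O((1+\Lambda)/N_1)$. Hence $\mathbb EI_1^2=O(N_1^{-1}\mathbb E(1+\Lambda)^{1-2\mathsf k})=O(N_1^{-1-d})$.

In both cases, $\sum_i\mathbb EI_i^2=O(N_1^{-1-\bar d})$. Since $n^2\epsilon^{6+q}=N^{7+\bar d}$, the divergences of the $k$ cubes sum to
$$O\big(n^2w^6k^{-1}N_1^{-1-\bar d}\big)+o(1)=O\big(C_1^{-7-\bar d}\big)+o(1),$$
with a constant independent of $C_1$. One plus the chi-square divergence is multiplicative over cubes. For large $C_1$, the full mixtures are therefore within $\delta$ in total variation.

**Step 5: Conclusion.** Apply $L_n$ to the first $n$ observations, which exist with probability tending to one. By (9) and (13), the event $\{L_n\le\bar\theta-3c_2w^2\}$ has probability at least $1-\alpha-o(1)$ under the mixture of $Q$. By Step 4, it has probability at least $1-\alpha-\delta-o(1)$ under the mixture of $P$. By (13), so does the event $\{\theta_L^*(P)-L_n\ge2c_2w^2\}$. Since $w^2=\rho_n/C_1^2$, the theorem follows. ∎

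**Proof of Corollary 1.** By (1), $\rho_n<n^{-1/2}$ if and only if $(q-2)(\bar d+3)+r(\bar d-1)<0$, and likewise with both inequalities reversed. In the first case $q<2$, so $q+4r\le4$. Theorems 2–4 give (i).

For (ii), Theorem 4 with $r=0$ excludes $\beta<d/2$. If $\beta\ge d/2$, estimate the regression in each arm at Stone's rate and let $\hat s$ be the average of the two estimates. Use $T(y,x)=y-\hat s(x)$ in Definition 1. Then $\theta_L^*-\Delta_0=O(\|\hat s-s^*\|^2)=O_P(n^{-1/2})$.

For (iii), Theorem 4 bounds the exponent from above. Since $q<4$, Theorem 3 applies to $\mathcal G(\beta)$ for all large $\gamma$. As $\gamma\to\infty$, its exponent converges to the stated value. ∎

**Proof of Proposition A.1.** For (i), use the families and the $k$ cubes from the proof of Theorem 4, enlarging the cubes by a constant factor if needed. Take a smooth $\chi^\circ$ compactly supported in $(0,1)^d$ that equals $1$ on a small cube $E$ and $-1$ on a translate $E+y_0$. In each cube, set $s=\xi\epsilon\chi^\circ$ with an independent uniform sign $\xi$.

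By (11), changing one sign changes the law of an observation by $O(\epsilon^{2+r}/k)=O(1/n)$ in squared Hellinger distance. Hence every guess of $\xi$ is wrong with probability bounded away from zero. For $y\in E$, consider the guess $\operatorname{sign}(\hat s(y)-\hat s(y+y_0))$. When it is wrong, the errors $\hat s+t-s$ at these two points differ by at least $2\epsilon$, for every $t$. By (10), the two points then contribute a loss of at least $c_0\epsilon^2$. Integrating over $E$ and averaging over cubes bounds the Bayes risk below by $c\epsilon^2$. The prior does not depend on $\hat s$, so the bound also holds for averages.

For (ii), use $\hat\Delta_0+\hat A^2/2$, with $N$ replaced by $N'=N^{6/5}$ in the tuning. Since $N^4\le\epsilon^{r-1}$, we still have $h\asymp\epsilon^rN'^{-2}$. Step 1 of the proof of Theorem 3 then gives (8) with $N'$ in place of $N$. By Lemma A.1 and Step 3 of that proof, with probability tending to one,
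$$(\hat A-A)^2\lesssim\frac{\sqrt{k_J}}{nh}\asymp\epsilon^{2+q/2}N'^{\,2+\bar d/2}\le\epsilon^2N^{-5}\le\epsilon^2N'^{-4}.$$
Here I used $\epsilon^{q/2}\le N^{-7-\bar d}$, which is equivalent to $q+4r\le4$. Since $A\lesssim\epsilon$, it follows that $|\hat A^2-A^2|\lesssim\epsilon^2N'^{-2}=\rho_nN^{-2/5}$. ∎
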